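# Replacing a Pool of Experts by a Single Context Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence can be predicted by running Weighted Majority over a pool of context trees, or by a single tree that reads a longer history. A large enough tree does as well as the pool. We determine how large it must be. For a broad family of losses, and under a mild condition on the pool, there are only two regimes. Coming within $\epsilon$ of the pool on every long sequence takes either a norm at most polynomial in $1/\epsilon$, or norm $\exp(\Theta(1/\epsilon^2))$. The second regime occurs exactly when two experts are optimal for the same source. The log-loss is always in the first regime, and prediction mistakes are always in the second. For mistakes we find the exact exponent of every pool: over $k$ symbols the norm is $k^{(w^2+o(1))/(2\epsilon^2)}$, where $w$ is a Gaussian width of the pool. We also find the exact exponent of the number of training sequences that a single tree needs, and characterize when a smaller pool avoids the exponential cost.

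## 1. Introduction

Eban, Birnbaum, Shalev-Shwartz and Globerson (2012) proposed to learn the experts used in online sequence prediction. Their LEX algorithm fits $r$ bounded norm context trees to a sample of sequences, and Weighted Majority (WM) combines the trees on a new sequence. One of their baselines, 1-LEX, fits a single tree. They observed that the pool's advantage over this baseline shrinks as the sample grows, and attributed this to the longer histories that the single tree can then afford.

This explanation raises a quantitative question. WM remembers the past through its weights, whereas a context tree must reread the past on every round. How much depth, norm and data does the tree need in order to make up for the weights?

Results on bounded recall give a first answer. A window of $D$ symbols suffices for regret $O(1/\sqrt D)$ per round, and this is tight if an adversary chooses the experts' losses (Schneider and Vodrahalli, 2024). For the log-loss, the known worst-case rate is $1/D$ (Sharan et al., 2018). These results do not determine the rate of a given pool. Nor do their lower bounds cover bounded norm trees, whose depth is unlimited.

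We show that the rate of a given pool is governed by *ties*, that is, sources for which two different experts are both optimal. Without a tie, the regret can be made exponentially small in $D$ on every individual sequence. With a tie of full support, it is of order $1/\sqrt D$, and a tree of norm $B$ and any depth has regret of order at least $1/\sqrt{\log B}$.

For prediction mistakes we obtain the leading constant. It follows that, in the worst case over distributions, a tree grown from $m$ training sequences trails the pool by $(w+o(1))/\sqrt{\log_k m}$. Thus the single tree catches up at a polynomial rate in the loss on which it is trained, but only at a logarithmic rate in accuracy.

## 2. Problem Formulation

Let $\Sigma=[k]$ with $k\ge2$. A context tree $U$ assigns a vector $u_s\in\mathbb R^k$ to each $s\in\Sigma^*$, and only finitely many of these vectors are nonzero. Its score $U(h)$ on a history $h$ is the sum of $u_s$ over the suffixes $s$ of $h$. Its depth is the largest $|s|$ with $u_s\neq0$. Let $a_i=1/(2(i+1)^2)$, so that $\sum_{i\ge0}a_i\le1$, and define

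$$\|U\|^2=\sum_s\frac{\|u_s\|_2^2}{a_{|s|}},\qquad \mathcal H_B=\{U:\|U\|\le B\}.$$

(Eq. 5 of Eban et al. multiplies by the weights. We divide, so that deep nodes are penalized, as their text intends.)

We make two assumptions on the loss $\ell:\mathbb R^k\times\Sigma\to[0,\infty)$.

1. It is $\lambda$-Lipschitz in the score with respect to $\|\cdot\|_\infty$.
2. It *allows mixing*. For every finite $Z\subset\mathbb R^k$ there is a constant $A$ such that, for every distribution on $Z$, some $z$ with $\|z\|_\infty\le A$ satisfies $\ell(z,a)\le\mathbb E_{z'}\,\ell(z',a)$ for all $a$.

Every convex loss allows mixing. An example is the *log-loss*

$$\ell(z,a)=\ln\sum_{a'}\exp\big(\kappa\mathbb 1_{[a'\ne a]}+z_{a'}-z_a\big),$$

where $\kappa=0$ is the usual version and $\kappa=1$ is the one used by LEX. The *mistake loss* $\ell(z,a)=1-\mathrm{softmax}(z)_a$ is the error probability of a symbol drawn according to the scores. It also allows mixing: take the logarithm of the averaged probabilities.

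Fix a pool $F=\{f_1,\dots,f_r\}$ of $r\ge2$ trees of depth at most $d$. We assume that their loss tables $(s,a)\mapsto\ell(f_j(s),a)$, for $s\in\Sigma^d$, are distinct. All asymptotic notation treats $F$, $k$ and $\ell$ as fixed.

Let $L(U,\mathbf x)$ be the average loss of $U$ on $\mathbf x$, and let $L(F,\mathbf x)=\min_jL(f_j,\mathbf x)$ be the hindsight loss. For a tree or a pool $G$, define

$$\mathrm{Reg}(G)=\limsup_{T\to\infty}\max_{\mathbf x\in\Sigma^T}\big[L(G,\mathbf x)-L(F,\mathbf x)\big].$$

Comparing with WM gives the same quantity. Indeed, the expected average loss of WM is at least $L(F,\mathbf x)$ by Jensen's inequality, and at most $L(F,\mathbf x)+O(1/\sqrt T)$ by its regret bound. We study

$$R_{\rm depth}(D)=\inf_{\mathrm{depth}(U)\le D}\mathrm{Reg}(U),\qquad R_{\rm norm}(B)=\inf_{U\in\mathcal H_B}\mathrm{Reg}(U).$$

**Definition 1** *A* source *is a distribution $\mu$ on $\Sigma^{d+1}$ under which the first $d$ symbols and the last $d$ symbols have the same law. An expert is* optimal *for $\mu$ if it minimizes $\mathbb E_{(s,a)\sim\mu}\,\ell(f(s),a)$ over all $f:\Sigma^d\to\mathbb R^k$. A* tie *is a source for which two experts of $F$ are optimal.*

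We identify a source with the stationary Markov chain of order $d$ that it defines.

## 3. The Merging Algorithm

We merge a pool in two steps. We first design a strategy that works in blocks and knows its position within the block. We then remove the need for this knowledge, which yields a context tree.

### 3.1. From blocks to bounded norm trees

A *block strategy* of length $n$ and recall $D$ is a list of randomized prediction rules $g_1,\dots,g_n$, each of which reads the last $D$ symbols. It is started at any round after round $D$, and applies the rules cyclically. It has *price* $\rho$ if, for every sequence and starting round, its expected total loss on the first $N$ blocks exceeds that of each expert by at most $\rho N$ plus a constant.

The following averaging argument is due to Schneider and Vodrahalli (2024).

**Lemma 1** *If a block strategy has price $\rho$, then the uniform mixture $\bar g$ of $g_1,\dots,g_n$ satisfies $\mathrm{Reg}(\bar g)\le\rho/n$.*

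**Proof** Start one copy of the strategy at each of the rounds $D+1,\dots,D+n$. On every later round, each rule is used by exactly one copy, so the loss of $\bar g$ is the average loss of the copies. For each copy, all but $O(D+n)$ rounds lie in complete blocks. ∎

The next lemma relates depth to norm. Let $U^D$ denote $U$ with all nodes deeper than $D$ removed.

**Lemma 2** *(a) Fix $A$. For some $D=(2-o(1))\log_kB$, every map $\Sigma^D\to[-A,A]^k$ is computed, after round $D$, by a tree of depth $D$ in $\mathcal H_B$.*

*(b) For $U\in\mathcal H_B$ there are numbers $\tau(h)$, $h\in\Sigma^D$, with $\sum_h\tau(h)^2\le B^2$, such that the losses of $U$ and $U^D$ differ by at most $\lambda\tau(h)$ on any history ending in $h$. In particular, if each $h$ has probability at most $q$, their expected losses differ by at most $\lambda B\sqrt q$.*

**Proof** For (a), place the scores at depth $D$. The squared norm is at most $2(D+1)^2k^{D+1}A^2$.

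For (b), let $\tau(h)$ be the norm of the part of $U$ strictly below $h$. By Cauchy–Schwarz and $\sum a_i\le1$, the two scores differ by at most $\tau(h)$. Finally, $\mathbb E\tau\le(\mathbb E\tau^2)^{1/2}\le B\sqrt q$. ∎

Suppose that a block strategy only randomizes among a fixed finite set of trees. Since the loss allows mixing, $\bar g$ can then be replaced by scores whose bound $A$ does not depend on $D$. Hence Lemma 2(a) applies to it.

### 3.2. The Incumbent algorithm

If there are no ties, the average of any two experts can be beaten on every sequence. We write $\Lambda(f)$ for the total loss of $f$ on a stretch of consecutive rounds after round $d$.

**Lemma 3** *If $F$ has no tie, there are constants $\beta>0$ and $C$, and trees $f_{ij}$ ($i\neq j$) of depth at most $d$, such that on every stretch of $n$ rounds of every sequence,*

$$\Lambda(f_{ij})\le\tfrac12\big(\Lambda(f_i)+\Lambda(f_j)\big)-\beta n+C.$$

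**Proof** Fix $i\ne j$. Define the gain of $f:\Sigma^d\to\mathbb R^k$ on a source $\mu$ to be the average of the expected losses of $f_i$ and $f_j$, minus the expected loss of $f$. The gain is linear in $\mu$. Since there is no tie, on every source some $f$ has positive gain.

The sources form a compact polytope, so finitely many such $f$ suffice for all sources. By the minimax theorem, a single mixture of them has gain at least some $\beta>0$ on all sources. Mixing in each context turns this mixture into a tree $f_{ij}$ whose gain is no smaller.

The contexts along a stretch form a walk on $\Sigma^d$. Remove cycles from the walk until fewer than $k^d$ steps remain. The uniform distribution on the steps of a cycle is a source, so each cycle gains at least $\beta$ per step. The remaining steps contribute a bounded amount. Take the smallest $\beta$ and the largest $C$ over all pairs. ∎

Let $F^+$ consist of $F$ and the trees $f_{ij}$, and let $M=|F^+|$. Rescale the loss so that these trees have losses in $[0,1]$; then $\beta\le1$. The algorithm trusts the winner of the previous block almost completely. Within a block it uses the Prod update of Cesa-Bianchi et al. (2007), centered at a distinguished expert as in Even-Dar et al. (2008).

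---

**Incumbent** (one block of length $n$)

**parameters:** $\eta=\beta/8$ and $\zeta=e^{-\eta^2n}$

**incumbent:** let $f^*$ be the member of $F$ with the least loss on the preceding $n$ rounds (the first one, if there are several)

**initialize:** $v[f^*]=1-\zeta$, and $v[f]=\zeta/(M-1)$ for every other $f\in F^+$

**for** each round $t$ of the block

- predict with $f\in F^+$ drawn with probability proportional to $v[f]$
- update $v[f]\leftarrow v[f]\big(1+\eta(\ell_t(f^*)-\ell_t(f))\big)$ for all $f$, where $\ell_t$ is the loss on round $t$

---

This is a block strategy of recall $2n-1+d$.

## 4. Analysis

We begin with the two regimes.

**Theorem 1** *(i) If $F$ has no tie, then*

$$R_{\rm depth}(D)\le e^{-\Omega(D)}\qquad\text{and}\qquad R_{\rm norm}(B)\le B^{-\Omega(1)}.$$

*(ii) If $F$ has a tie of full support, then*

$$R_{\rm depth}(D)=\Theta\big(1/\sqrt D\big)\qquad\text{and}\qquad R_{\rm norm}(B)=\Theta\big(1/\sqrt{\log B}\big).$$

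Call $F$ *interior* if none of the scores $f_j(s)$ minimizes the expected loss under a next-symbol distribution that omits a symbol. Every tie of an interior pool has full support: a context of positive mass gives positive mass to all $k$ continuations, and hence, after $d$ steps, to all contexts. The theorem therefore covers every interior pool, and no such pool has an intermediate rate such as $1/D$.

**Proof of (i)** Let $\hat\Lambda$ be the expected loss of Incumbent on a block, and let $V$ be the total weight at the end of the block. Since $1+y\le e^y$,

$$\ln V\le\eta\big(\Lambda(f^*)-\hat\Lambda\big).$$

The incumbent's weight never changes, so $V\ge1-\zeta$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, we also have, for all $f\in F^+$,

$$\ln V\ge\ln(\zeta/M)+\eta\big(\Lambda(f^*)-\Lambda(f)\big)-\eta^2n.$$

For large $n$, these inequalities give

$$\hat\Lambda-\Lambda(f^*)\le\frac{2\zeta}{\eta},\qquad \hat\Lambda-\Lambda(f)\le2\eta n+\frac{\ln M}{\eta}\le\frac{\beta n}3. \tag{1}$$

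Fix an expert $f_j$. Let $I_b=0$ if $f_j$ is the incumbent of block $b$, and $I_b=1$ otherwise. We claim that on block $b$,

$$\hat\Lambda-\Lambda(f_j)\le\frac{2\zeta}\eta+\frac{\beta n}3\,(I_b-I_{b+1}). \tag{2}$$

If $I_{b+1}=0$, this follows from Eq. 1. If $I_{b+1}=1$, then $\Lambda(f_i)\le\Lambda(f_j)$ on this block for some $i\ne j$. For large $n$, Lemma 3 gives $\Lambda(f_{ij})\le\Lambda(f_j)-2\beta n/3$. Eq. 1 with $f=f_{ij}$ then gives $\hat\Lambda-\Lambda(f_j)\le-\beta n/3$, which implies Eq. 2.

The last term of Eq. 2 telescopes over blocks, so the price is $2e^{-\eta^2n}/\eta$. Take $n=\lfloor(D-d+1)/2\rfloor$ and apply Lemmas 1 and 2(a). ∎

**Proof of (ii)** Restarting WM in every block has price $O(\sqrt n)$ and recall $n-1+d$. Lemmas 1 and 2(a) give the upper bounds.

For the lower bounds, let $f_1$ and $f_2$ be optimal for a source $\mu$ of full support. Draw two independent words $y,y'$ of length $D+1$ from the chain $\mu$, and let $\mathbf x=y\,y'\,y\,y'\cdots$.

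Consider a round after round $D$ that falls at a position $u>d$ of a copy of $y$. The preceding $D$ symbols consist of a suffix of $y'$ followed by $y_{1:u-1}$. Given these symbols, the next one has law $\mu(\cdot\mid s)$, where $s$ is the current context of length $d$. The same holds in copies of $y'$. On such rounds, no tree of depth $D$ has smaller expected loss than $f_1$ or $f_2$.

Only $2d$ rounds in each period are not of this kind. Let $\Lambda$ denote loss over one period. As losses are nonnegative, every tree $U$ of depth at most $D$ satisfies

$$\mathbb E\Big[\Lambda(U)-\min_j\Lambda(f_j)\Big]\ge\tfrac12\,\mathbb E\big|\Lambda(f_1)-\Lambda(f_2)\big|-O(1).$$

Up to the same $2d$ rounds, $\Lambda(f_1)-\Lambda(f_2)$ is a sum $X$ of $2(D+1-d)$ bounded terms. They are martingale differences, because both experts are optimal. They have a common positive variance, because the loss tables differ and $\mu$ has full support. Thus $\mathbb EX^2=\Omega(D)$, while Azuma's inequality gives $\mathbb EX^4=O(D^2)$. By Hölder's inequality,

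$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}=\Omega(\sqrt D).$$

Dividing by the period proves the bound for depth.

Let $\gamma<1$ be the largest transition probability of $\mu$. A window of $D$ symbols of $\mathbf x$ takes each value with probability at most $\gamma^D$. By Lemma 2(b),

$$R_{\rm norm}(B)\ge\Omega(1/\sqrt D)-\lambda B\gamma^{D/2}.$$

Take $D$ to be a sufficiently large multiple of $\log B$. ∎

The log-loss always falls in the first regime, and there the theorem is tight up to the constant in the exponent.

**Corollary 1** *For either version of the log-loss and every pool, $R_{\rm depth}(D)=e^{-\Theta(D)}$ and $R_{\rm norm}(B)=B^{-\Theta(1)}$.*

**Proof** Lowering the score of a symbol of probability zero strictly lowers the expected loss, so the pool is interior. The expected loss is strictly convex, apart from adding a constant to all scores. Two experts that are optimal for a source of full support therefore have the same loss table. Hence there is no tie, and Theorem 1(i) gives the upper bounds.

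For the lower bounds, note that the gradient of $\ell(\cdot,a)$ at $z$ is $p^a-e_a$, where $p^a$ is a positive probability vector. So $z$ is optimal under the stationary distribution of the matrix with rows $p^a$. Consequently each $f_j$ is optimal for some source $\mu_j$ of full support.

Choose a context $s$ in which the losses of $f_1$ and $f_2$ differ. Let $E_j(z)$ be the excess expected loss of $z$ under $\mu_j(\cdot\mid s)$. The function $E_1+E_2$ tends to infinity with $\max_az_a-\min_az_a$, so it attains its minimum $E^*$. Strict convexity gives $E^*>0$.

Given $U\in\mathcal H_B$, take $D=O(\log B)$ such that $\lambda Bk^{-(D-d)/2}\le E^*/4$. Some $h\in\Sigma^D$ ending in $s$ has $\lambda\tau(h)\le E^*/4$. (For a tree of depth $D$, any $h$ ending in $s$ will do.) Choose $j\in\{1,2\}$ with $E_j(U^D(h))\ge E^*/2$, and draw the sequence from $\mu_j$. The conditional expected loss of $U$ is never below that of $f_j$. It is larger by at least $E^*/4$ whenever the history ends in $h$, which has probability $e^{-O(D)}$. ∎

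We next turn to the mistake loss, and write $f_j(a\mid s)$ for the softmax probabilities. Every predictor is optimal for the uniform source, so every pool is in the second regime. We now compute its constant.

For a sequence $y$, define

$$\xi_t=\big(f_j(y_t\mid y_{t-d:t-1})-1/k\big)_{j\le r}\in\mathbb R^r.$$

When the symbols are independent and uniform, these vectors are stationary martingale differences. In that case, let

$$W_n=\mathbb E\max_j\sum_{t=1}^n\xi_{t,j},\qquad w=\mathbb E\max_j\Gamma_j,\quad\text{where }\Gamma\sim\mathcal N\big(0,\ \mathbb E\,\xi_1\xi_1^\top\big).$$

We call $w$ the *width* of the pool. It is positive because the experts are distinct. The central limit theorem for $d$-dependent sequences (Hoeffding and Robbins, 1948), together with bounded second moments, gives $W_n/\sqrt n\to w$. Also, $|W_{n+1}-W_n|\le1$.

**Theorem 2** *For the mistake loss and every pool,*

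$$R_{\rm depth}(D)=\frac{W_D+O(1)}D=\frac{w+o(1)}{\sqrt D},\qquad R_{\rm norm}(B)=\frac{w+o(1)}{\sqrt{2\log_kB}}.$$

In other words, the least norm that achieves regret $\epsilon$ is $k^{(w^2+o(1))/(2\epsilon^2)}$.

**Proof** *Lower bounds.* Let $\mathbf x=yyy\cdots$, where $y$ is uniform on $\Sigma^{D+1}$. Any $D+1$ consecutive symbols are uniform, so a tree of depth $D$ is correct with probability $1/k$.

Over one period, the experts' probabilities of being correct sum to $(D+1)/k$ plus the coordinates of $\sum_t\xi_t$, where $y$ is read cyclically. Preceding $y$ by fresh uniform symbols would change only $d$ of these terms, each by at most one in every coordinate. Therefore

$$R_{\rm depth}(D)\ge\frac{W_{D+1}-d}{D+1}. \tag{3}$$

For $U\in\mathcal H_B$, take $D=\lceil2\log_k(B\ln B)\rceil$. By Lemma 2(b), the same bound holds up to $\lambda/\ln B=o(1/\sqrt D)$.

*Upper bounds.* Let $\alpha>0$ be the smallest of the probabilities $f_j(a\mid s)$. Put

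$$b=\frac{(2d+1)^2}{4\alpha},\qquad\Phi(z)=b\ln\sum_je^{z_j/b}.$$

Then $\max_jz_j\le\Phi(z)\le\max_jz_j+b\ln r$, and $\nabla\Phi(z)$ is a probability vector. If the coordinates of $u$ lie in an interval of length $2d+1$, convexity and Hoeffding's lemma give

$$0\le\Phi(z+u)-\Phi(z)-\langle\nabla\Phi(z),u\rangle\le\frac{(2d+1)^2}{8b}=\frac\alpha2. \tag{4}$$

Consider a block $y_1,\dots,y_n$ with a given initial context, and let $Z=\sum_{t\le n}\xi_t$. Let $V_t(y_{1:t})$ be the expectation of $\Phi(Z)$ when the rest of the block is uniformly random. Following the method of Cover (1965), set

$$g_t(a)=\frac1k+V_t(y_{1:t-1}a)-V_{t-1}(y_{1:t-1}).$$

These numbers sum to one. We must show that they are positive, even though $y_t$ affects the experts' later predictions.

Fix $y_{1:t-1}$ and write $Z=Z^\circ+\xi_t+Y+Y'$, where

$$Y=\xi_{t+1}+\dots+\xi_{t+d},\qquad Y'=\xi_{t+d+1}+\dots+\xi_{t+2d},$$

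and terms beyond $n$ are omitted. The vector $Z^\circ$ depends only on symbols after position $t+d$. Given $y_t$, the vector $Y$ has mean zero and is independent of $Z^\circ$. The pair $(Z^\circ,Y')$ does not depend on $y_t$.

Apply Eq. 4 at $Z^\circ$ and take expectations. The linear term in $Y$ vanishes, and the linear term in $Y'$ does not depend on $y_t$. Hence

$$V_t(y_{1:t-1}a)=c+\sum_jp_j\big(f_j(a\mid s)-1/k\big)+e(a),\qquad0\le e(a)\le\alpha/2,$$

where $s$ is the current context, and neither $c$ nor the probability vector $p=\mathbb E\nabla\Phi(Z^\circ)$ depends on $a$. Since $V_{t-1}$ is the average of this expression over $a$,

$$g_t(a)\ge\sum_jp_jf_j(a\mid s)-\alpha/2\ge\alpha/2.$$

Thus $g_1,\dots,g_n$ is a block strategy of recall $n-1+d$. Its expected number of correct predictions telescopes:

$$\sum_tg_t(y_t)=\frac nk+\Phi(Z)-V_0\ge\frac nk+\max_jZ_j-V_0.$$

For every initial context we have $V_0\le W_n+d+b\ln r$, so the price is $W_n+O(1)$. Take $n=D-d+1$ in Lemma 1. The scores $\ln\bar g$ are bounded by $\ln(2/\alpha)$ in absolute value, so Lemma 2(a) gives the bound for the norm. ∎

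We can now say how much data a single tree needs. Call a learner *data-supported* if its output tree has nonzero vectors only at contexts that occur in the training sequences. No limit is placed on depth or norm. This includes 1-LEX trained by gradient descent from zero, with any training loss. Define

$$\mathrm{gap}(m)=\inf_{\mathcal A}\ \limsup_{T\to\infty}\ \sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^m,\ \mathbf x\sim\mathcal D}\big[L(\mathcal A(S),\mathbf x)-L(F,\mathbf x)\big],$$

where $\mathcal A$ ranges over data-supported learners and $\mathcal D$ over distributions on $\Sigma^T$.

**Corollary 2** *For the mistake loss, $\mathrm{gap}(m)=(w+o(1))/\sqrt{\log_km}$. For the log-loss, $\mathrm{gap}(m)\le m^{-\Omega(1)}$. Neither upper bound requires knowledge of $F$.*

**Proof** For the lower bound, use the periodic distribution of Eq. 3 with $D=\lceil\log_k(m\ln^2m)\rceil$. The sample contains at most $m(D+1)$ distinct words of length $D$. A test window is among them with probability $O(1/\ln m)$. On every other window, the learned tree $U$ agrees with $U^D$. Hence the bound of Eq. 3 holds up to $O(1/\ln m)$.

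For the upper bound, let $D=\lfloor\log_k(m/\ln^2m)\rfloor$. Consider the $(k+1)^{k^D}$ rules that map each window of length $D$ to a symbol or to the uniform distribution. Minimize the empirical loss over these rules, predicting uniformly on unseen windows. The standard bound for finite classes gives an estimation error of $O(\sqrt{k^D/m})=O(1/\ln m)$. The loss is linear in the predicted probabilities, so under any $\mathcal D$ one of these rules is as good as the tree of Theorem 2. Large scores approximate the chosen rule to within $1/m$.

For the log-loss, $L(U,\mathbf x)$ is convex and Lipschitz in $U$. Projected stochastic gradient descent on $\mathcal H_B$, with averaging, is data-supported and has excess risk $O(B/\sqrt m)$. Take $B=m^{1/4}$ and apply Corollary 1. ∎

Finally, we ask whether a smaller pool can avoid the exponential cost. Let $\mathcal P$ be the set of all maps from $\Sigma^d$ to distributions on $\Sigma$. Define $\mathrm{rank}(F)$ to be the least number of members of $\mathcal P$ whose convex hull contains $F$. Let $R_{r'}(B)$ be the infimum of $\mathrm{Reg}(G)$ over pools $G\subset\mathcal H_B$ of size at most $r'$.

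**Theorem 3** *For the mistake loss, $R_{r'}(B)\le e^{-\Omega(B)}$ if $r'\ge\mathrm{rank}(F)$, and $R_{r'}(B)=\Theta(1/\sqrt{\log B})$ otherwise.*

Affinely independent experts have rank $r$. For such a pool, giving up even one expert requires norm $\exp(\Theta(1/\epsilon^2))$.

**Proof** Suppose that $F$ lies in the convex hull of $g_1,\dots,g_{r'}\in\mathcal P$. By linearity, on every sequence the best $g_i$ is at least as good as every expert after round $d$. The predictors $(1-\epsilon)g_i+\epsilon/k$ lose at most $\epsilon$ more per round, and are trees of norm $O(\log(1/\epsilon))$. This proves the first claim.

Now let $r'<\mathrm{rank}(F)$. The upper bound follows from Theorem 2. For the lower bound, use the inner product

$$\langle u,v\rangle=k^{-d}\sum_{s,a}u(a\mid s)\,v(a\mid s).$$

By compactness there is $\Delta>0$ such that the convex hull of any $r'$ members of $\mathcal P$ is at distance at least $\Delta$ from some expert.

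Take $r'$ trees in $\mathcal H_B$ and truncate them at depth $D=\lceil14\ln B\rceil$. Let $g_i(a\mid h)$ be the resulting probabilities, and let $\tilde g_i(a\mid s)$ be their average over the words $h\in\Sigma^D$ that end in $s$. Choose $f\in F$ at distance at least $\Delta$ from the convex hull of the $\tilde g_i$. Let $\theta$ be the unit vector pointing to $f$ from its projection on this hull. Then

$$\langle\theta,f-\tilde g_i\rangle\ge\Delta\ \text{ for all } i,\qquad\sum_a\theta(a\mid s)=0,\qquad\sum_a\theta(a\mid s)^2\le k^d.$$

Consider the stationary chain with transition probabilities $1/k+\delta\theta(a\mid s)$, where $\delta=c/\sqrt D$ and $c$ is a small constant. For large $B$ these probabilities lie in $(0,3/4]$. Given a window $h$ ending in $s$, the expected loss of $g_i$ exceeds that of $f$ by $\delta\phi_i(h)$, where

$$\phi_i(h)=\sum_a\theta(a\mid s)\big(f(a\mid s)-g_i(a\mid h)\big),\qquad|\phi_i(h)|\le2k^{d/2}.$$

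For a uniform window, $\mathbb E\phi_i=\langle\theta,f-\tilde g_i\rangle\ge\Delta$. Each transition has relative entropy at most $k^{d+1}\delta^2$ with respect to the uniform distribution. A window of the chain therefore has relative entropy at most $k^{d+1}c^2$. By Pinsker's inequality, $\mathbb E\phi_i\ge\Delta/2$ under the chain when $c$ is small enough.

By Lemma 2(b), undoing the truncation changes expected losses by at most $\lambda B(3/4)^{D/2}\le\lambda/B$. By the ergodic theorem, on almost every sequence all $r'$ trees trail $f$ by at least $\delta\Delta/2-\lambda/B=\Omega(1/\sqrt{\log B})$. ∎

## 5. Related Work

The closest work is that of Schneider and Vodrahalli (2024), who showed that the optimal regret with recall $D$ is of order $1/\sqrt D$ for adversarial loss vectors. We borrow from them the averaging of restarts, which also gives the depth upper bound in Theorem 1(ii), and the idea of repeating a hard block. In our setting the losses come from a fixed pool, and the predictor may use predictions from outside the pool. This is what makes exponentially small regret possible.

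Sharan et al. (2018) studied short windows for stochastic sequences. For hidden Markov models with $n$ states, they showed that a window of order $\log(n)/\epsilon$ is necessary and sufficient for KL error $\epsilon$, and one of order $\log(n)/\epsilon^2$ for $\ell_1$ error $\epsilon$. Their hard models depend on $\epsilon$, so there is no conflict with Corollary 1. Exponential decay of the error in distinguishing two fixed sources is classical, but Theorem 1(i) makes no assumption on the sequence.

Another line of work concerns the minimax regret against history-dependent experts when recall is unlimited. Drenska and Calder (2023) found its asymptotics for binary sequences using partial differential equations. The block strategy of Theorem 2 is an elementary counterpart of their result for any alphabet.

Algorithms with very small regret to one distinguished expert were given by Even-Dar et al. (2008) and by Kapralov and Panigrahy (2011). Theorem 1(i) needs such a guarantee for all experts at once. Lemma 3 supplies the gain that pays for each change of the distinguished expert.

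Finally, Ziv and Merhav (2007) used growing context trees as the comparison class, and Meron and Feder (2004) studied universal predictors with finitely many states. In our problem the context tree is the predictor, and the resource is its norm.

## 6. Examples

Let $\Sigma=\{\pm1\}$ and $0<\nu<1$. Consider two experts that ignore the history and predict $+1$ with probabilities $(1+\nu)/2$ and $(1-\nu)/2$. Each is a tree with one node, and the width of the pair is $\nu/\sqrt{2\pi}$. A single tree matches their log-loss within $\epsilon$ at depth $\Theta(\log(1/\epsilon))$. To match their accuracy it needs depth $(1+o(1))\nu^2/(2\pi\epsilon^2)$, and a data-supported learner needs

$$m=2^{(1+o(1))\,\nu^2/(2\pi\epsilon^2)}$$

training sequences in the worst case. For $\nu=0.9$ and $\epsilon=0.01$, the leading term of the exponent is about 1300. By contrast, empirical minimization over pairs of one-node trees needs only $\tilde O(1/\epsilon^2)$ sequences (Eban et al., 2012).

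Next, let each of $r$ experts predict a different parity of the last $d$ symbols with probability $(1+\nu)/2$. The covariance of $\xi_1$ is $(\nu^2/4)I$, so $w\sim\nu\sqrt{\ln(r)/2}$ for large $r$. For fixed $\nu$, the single tree then needs norm $r^{\Theta(1/\epsilon^2)}$.

## 7. Discussion

We have measured a pool of experts by the size of the single context tree that can replace it. Longer histories are a cheap substitute for the pool when no source leaves two experts tied, and an exponentially expensive one when a source of full support does. The log-loss and the mistake loss always fall on opposite sides of this division. A comparison of training losses can therefore understate how much accuracy the pool provides.

Some questions remain. We have not determined the constant in the exponent of Corollary 1, and Theorem 1 does not cover pools that have ties but none of full support. Our lower bounds are worst case, with a hard distribution that depends on the budget, so on a particular data set the gap may close faster.
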